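\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\bar{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\begin{center}
{\bf ONE BIG JUMP OF DEPENDENT LARGE RISKS:\\
A GEOMETRIC CRITERION AND THE CRITICAL CORRELATION}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent\textbf{Abstract.}
We study when a weighted sum of the order statistics of asymptotically independent positive risks has the tail of its leading term. For continuous margins and constant non-negative weights, we construct a subset of a cube that does not depend on the copula. The ``one big jump'' property holds for every copula confined to a given admissible limit set if and only if the two sets are disjoint. For the Gaussian copula itself, disjointness is necessary and sufficient outside a null set of correlation matrices. This gives a formula for the critical correlation of two identically distributed risks. We then extend the theorems of Chistyakov and Kesten to identically distributed risks with a Gaussian copula. If the sum of two risks with correlation $\rho>0$ has the property, then so does the sum of any fixed number of risks with correlations at most $\rho^2$, and $\rho^2$ cannot be increased. Under a von Mises type condition we find the critical positive correlations for a fixed and for a Poisson number of claims. The second is the square of the first. We also characterise the margins for which the property holds under every Gaussian copula with correlations below 1, and for these margins we allow bounded random weights.

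\smallskip\noindent
\textit{Keywords and phrases}: Asymptotic independence; Gaussian copula; Kesten's bound; Large claims reinsurance; Limit set; Subexponential distribution.
\end{quote}

\section{Introduction}

Let $X_1,\ldots,X_n$, $n\ge2$, be positive risks, possibly dependent, ranked as $X_{1,n}\ge\cdots\ge X_{n,n}$. The total loss, the amount ceded under a Large Claims Reinsurance (LCR) treaty and the loss caused by the default of a reinsurer all have the form $L(\bC)=\sum_{i=1}^nC_iX_{i,n}$ with constant or random weights (see Ladoucette and Teugels, 2006, and Asimit \textit{et al.}, 2014). Such an aggregate has the ``one big jump'' property if its tail is equivalent to that of $C_1X_{1,n}$.

For sums of independent and identically distributed risks, this property defines the subexponential class. Two theorems make that class usable. Chistyakov (1964) showed that the property for two summands implies it for any number, and Kesten's bound carries it over to random sums (see Foss \textit{et al.}, 2013).

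For dependent risks, the property is usually attributed to asymptotic independence. This explanation is correct for consistently varying tails (Chen and Yuen, 2009), but not for all subexponential ones (Albrecher \textit{et al.}, 2006). Sufficient conditions have been given by Geluk and Tang (2009), Mitra and Resnick (2009), Foss and Richards (2010) and, for $L(\bC)$, by Asimit \textit{et al.} (2014). The main example is the Gaussian copula with Log-Normal margins. It was treated by Asmussen and Rojas-Nandayapa (2008) for a fixed number of claims and by Hashorva and Kortschak (2014) for a random number. Mikosch and Rodionov (2021) cover further margins with slowly varying cumulative hazard, in the setting of $m$-dependent sequences. To our knowledge, it has not been determined which margins keep the property under a Gaussian copula, even for two risks, nor whether two risks decide the matter for $n$.

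We address both questions. First, we separate the role of the margins and weights from that of the copula. Each determines a subset of $[-1,1]^n$, and what matters is whether the two sets meet. The set attached to the copula is the limit set of scaled samples, familiar from Balkema and Nolde (2010) and Nolde and Wadsworth (2022). The set attached to the margins appears to be new. For two identically distributed risks with a Gaussian copula, the criterion gives a critical correlation below which the property holds and above which it fails. No domain of attraction is assumed.

Second, we show that Chistyakov's theorem is false under positive Gaussian correlation, and we find its sharp replacement. The property for two risks with correlation $\rho$ implies the property for any number of risks with correlations at most $\rho^2$. Under a von Mises type condition, the same square is the exact threshold for compound Poisson sums.

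Our criterion for general margins does not decide the critical correlation itself. That case contains the problem of recognising subexponentiality, and both outcomes occur in it.

We use the following framework unless stated otherwise. Each $X_i$ has a continuous distribution function (df) $F_i$ with $F_i(0)=0$, and $F=n^{-1}\sum_iF_i$ has an infinite upper endpoint. Write $\F=1-F$, $\F_i=1-F_i$ and $R=-\log\F$. Let $\Phi$ be the $N(0,1)$ df, let $\Psi=1-\Phi$, and set
\[
h_i=\Phi^{-1}\circ F_i,\qquad Q_i(x)=\inf\{a:h_i(a)\ge x\}.
\]
Then $h_i(Q_i(x))=x$, and $Q_i(x)>a$ if and only if $x>h_i(a)$. The \textit{normal scores} $Z_i=h_i(X_i)$ are $N(0,1)$ variables and $X_i=Q_i(Z_i)$ almost surely. The copula is Gaussian when $Z=(Z_1,\ldots,Z_n)$ is a Gaussian vector, and ``correlation'' always refers to $Z$. The functions $h,Q$ are defined from $F$ in the same way. Throughout,
\[
z=h(t),\qquad\text{so that}\qquad \F(t)=\Psi(z),\quad R(t)\sim z^2/2 .
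\]
Section~\ref{main} states the results, Section~\ref{appl} applies them to reinsurance, and Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

Limits are taken as $t\to\infty$ unless indicated otherwise. Inequalities between vectors or matrices are entrywise, $|\cdot|$ is the Euclidean norm, and $\one=(1,\ldots,1)$. Constant weights $\bc$ always satisfy $c_1=1$ and $c_i\ge0$. For $a\in[0,\infty)^n$ with ranked entries $a_{1,n}\ge\cdots\ge a_{n,n}$, put $\ell(a)=\sum_ic_ia_{i,n}$. The property under study is
\begin{equation}\label{obj}
\Pr(L(\bc)>t)\sim\sum_{i=1}^n\Pr(X_i>t)=n\F(t).
\end{equation}

Let $\K\subset[-1,1]^n$ be the set of all $y$ for which there is a sequence of vectors $a\in[0,\infty)^n$ with $t=\ell(a)\to\infty$ and
\begin{equation}\label{K}
\max\Big(\frac{h_i(a_i)}{h(t)},-1\Big)\to y_i,\qquad
\liminf\frac{\F_i(a_i)-\F_i(t)}{\F(t)}>0,\qquad i\le n .
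\end{equation}
Thus $\K$ records the patterns of claims that reach $t$ although each claim falls noticeably short of $t$. It depends only on the margins and the weights.

For $\G\subset[-1,1]^n$ and $\delta>0$, let $\G^\delta=\{x\in\R^n:x\le y+\delta\one\text{ for some }y\in\G\}$. We say that $Z$, or its copula, is \textit{confined} to $\G$ if
\[
\Pr(Z/z\notin\G^\delta)=o(\Psi(z))\qquad\text{for every }\delta>0 .
\]
In words, a sample of about $1/\Psi(z)$ copies of $Z/z$ lies in $\G^\delta$ with high probability. We call $\G$ \textit{admissible} if it has the following properties:
\begin{enumerate}
\item[a)] it is compact and star-shaped about the origin;
\item[b)] with any $y$ it contains all $y'\in[-1,1]^n$ such that $y'\le y$;
\item[c)] none of its points has two coordinates equal to 1;
\item[d)] at least one copula is confined to it.
\end{enumerate}
Property c) expresses asymptotic independence.

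\begin{theorem}\label{T1}
Let $\G$ be admissible. Relation \eqref{obj} holds for every copula confined to $\G$ if and only if $\K\cap\G=\emptyset$.
\end{theorem}

\noindent\textbf{Remark 1:} a) Pairwise independent risks are confined to the set where $(y_i^+)^2+(y_j^+)^2\le1$ for all $i\ne j$. If all pairs have a coefficient of tail dependence at most $\eta<1$, in the sense of Ledford and Tawn (1996), then the copula is confined to $\{y:y_{2,n}\le\sqrt\eta\}$.

b) The necessity in Theorem~\ref{T1} concerns a class of copulas. The next theorem shows that a single Gaussian copula almost always detects the failure.

\medskip
All correlation matrices $\Sigma=(\rho_{ij})$ below satisfy $\bar\rho:=\max_{i\ne j}\rho_{ij}<1$. They may be singular. Define
\[
\G_\Sigma=\{y\in[-1,1]^n: y\le\Sigma^{1/2}v\text{ for some }v\text{ with }|v|\le1\}.
\]
Further, let
\begin{equation}\label{angle}
\vartheta=\lim_{\ve\downarrow0}\ \limsup_{a\to\infty}\
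\sup_{\substack{0\le b\le a\\ \F(a)\ge(1+\ve)\F(a+b)}}
\Big(\arccos\frac{h(a)}{h(a+b)}+\arccos\frac{h(b)}{h(a+b)}\Big),
\end{equation}
where $\sup\emptyset=0$ and $\arccos y=\pi$ for $y<-1$. The \textit{critical correlation} of $F$ is
\[
\rho^*(F)=\cos\min(\vartheta,\pi).
\]

\begin{theorem}\label{T2}
Let the copula be Gaussian and let $\Sigma$ be a correlation matrix.
\begin{enumerate}
\item[i)] If $\K\cap\G_\Sigma=\emptyset$, then \eqref{obj} holds uniformly over all correlation matrices $\Sigma'\le\Sigma$.
\item[ii)] If $\K\cap\G_\Sigma\ne\emptyset$, then \eqref{obj} fails for every correlation matrix $\Sigma'$ with $\rho'_{ij}>\rho_{ij}$ for all $i\ne j$. Hence, outside a Lebesgue null set of matrices $\Sigma$, relation \eqref{obj} is equivalent to $\K\cap\G_\Sigma=\emptyset$.
\item[iii)] For two risks with common df $F$ and correlation $\rho$, the relation
\begin{equation}\label{pair}
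\Pr(X_1+X_2>t)\sim2\F(t)
\end{equation}
holds if $\rho<\rho^*(F)$ and fails if $\rho>\rho^*(F)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 2:} If $\rho^*(F)>0$, then $F$ is subexponential. If $F$ is subexponential, then $\rho^*(F)\ge0$. So $\rho^*(F)$ grades the subexponential class by the amount of dependence it tolerates.

\medskip
We now pass from two risks to many. Let $Z_1,Z_2,\ldots$ be a Gaussian sequence of $N(0,1)$ variables with correlations $\rho_{ij}$, and put $X_i=Q(Z_i)$ and $S_n=X_1+\cdots+X_n$. The conclusions of Chistyakov and Kesten read
\begin{gather}
\Pr(S_n>t)\sim n\F(t)\qquad\text{for every }n,\label{chist}\\
\sup_{n\ge1,\ t\ge0}\frac{\Pr(S_n>t)}{(1+\ve)^n\F(t)}<\infty\qquad\text{for every }\ve>0.\label{kest}
\end{gather}

\begin{theorem}\label{T3}
Let $\rho\in[0,1)$, and suppose that two risks with df $F$ and Gaussian copula with correlation $\rho$ satisfy \eqref{pair}.
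\begin{enumerate}
\item[i)] If $\mathrm{Var}(Z_k\mid Z_1,\ldots,Z_{k-1})\ge1-\rho^2$ for all $k\ge2$, then \eqref{chist} and \eqref{kest} hold.
\item[ii)] If $\rho>0$ and $\rho_{ij}\le\rho^2$ for all $i\ne j$, then \eqref{chist} holds. If moreover $\sup_{i\ne j}\rho_{ij}<\rho^2$, then \eqref{kest} holds.
\end{enumerate}
The bound $\rho^2$ is optimal. For any $\rho\in(0,1)$ and $r\in(\rho^2,1)$, some subexponential $F$ in the Gumbel max-domain of attraction satisfies \eqref{pair} at correlation $\rho$, while for $\rho_{ij}=r$, $i\neq j$, the ratio $\Pr(S_n>t)/\F(t)$ is unbounded in $t$ for all large $n$.
\end{theorem}

\noindent\textbf{Remark 3:} a) For $\rho=0$, part i) is the classical pair of theorems. It also covers $\rho_{ij}=\rho^{|i-j|}$ and $\rho_{ij}=\rho^2$.

b) With $r=\rho$ in the last statement, every pair of risks in the portfolio has the one big jump property, but the whole portfolio does not.

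c) Let $\nu$ be a claim count independent of the risks, with $\E\nu>0$ and $\E(1+\ve)^\nu<\infty$ for some $\ve>0$. By dominated convergence, \eqref{chist} and \eqref{kest} give
\begin{equation}\label{comp}
\Pr(S_\nu>t)\sim\E\nu\,\F(t).
\end{equation}

The margins that tolerate every correlation admit an exact description. For them the Gaussian form of the copula is immaterial, and the weights may be random.

\begin{theorem}\label{T4}
The following are equivalent.
\begin{enumerate}
\item[i)] $\rho^*(F)=1$.
\item[ii)] $\F\big(t-Q(s\,h(t))\big)\sim\F(t)$ for every $s\in(0,1)$.
\item[iii)] Let $X_1,\ldots,X_n$ be any positive risks, with any dependence, such that
\[
\frac{\Pr(X_i>t)}{\F(t)}\to\lambda_i\in[0,\infty),\qquad
\Pr(X_i>t,X_j>t)=O\big(\F(t)^{1+\delta}\big),\quad i\ne j,
\]
with $\lambda_1=1$ and some $\delta>0$. Let $\bC$ be any bounded random vector with $C_1>0$ independent of $(X_1,\ldots,X_n)$. Then
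\begin{equation}\label{rand}
\Pr(L(\bC)>t)\sim\Big(\sum_{i=1}^n\lambda_i\Big)\Pr(C_1X_1>t).
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 4:} The level $Q(s\,h(t))$ is exceeded with probability $\F(t)^{s^2+o(1)}$. In iii), the weights $C_2,\ldots,C_n$ may have any sign and may depend on the risks. Asimit \textit{et al.} (2014) obtain \eqref{rand} in the Fr\'echet and Gumbel domains, under different conditions on the joint tails. In the Gumbel case they also require an atom or regular variation at the endpoint of $C_1$, which is not needed here.

\medskip
The thresholds become explicit if $R$ is eventually continuously differentiable and the limit
\begin{equation}\label{kappa}
\kappa=\lim_{t\to\infty}\frac{tR'(t)\log R(t)}{R(t)}\in[0,\infty]
\end{equation}
exists. The condition $\kappa=0$ goes back to Bojani\'c and Seneta (1971), and Mikosch and Rodionov (2021) use it as a sufficient condition. Denote by $1=\rho_{i(1)}>\rho_{i(2)}\ge\cdots\ge\rho_{i(n)}$ the ranked $i$th row of $\Sigma$.

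\begin{theorem}\label{T5}
Let the risks have a Gaussian copula and a common df $F$ satisfying \eqref{kappa}, and let $c_2>0$.
\begin{enumerate}
\item[i)] If $\bar\rho>e^{-\kappa/2}$, then \eqref{obj} fails. If $\kappa<\infty$ and $\bar\rho<e^{-\kappa/2}$, then \eqref{obj} holds. In the latter case \eqref{rand} holds with all $\lambda_i=1$, for every bounded non-negative $\bC$ with $C_1>0$ independent of the risks.
\item[ii)] If $0<\kappa<\infty$, then for every $\Sigma$
\begin{equation}\label{sat}
\frac{\Pr(L(\bc)>t)}{\F(t)}=\sum_{i=1}^n\exp\Big((1+o(1))R'(t)\sum_{j=2}^nc_jQ(\rho_{i(j)}z)+o(1)\Big).
\end{equation}
In particular, \eqref{obj} holds if and only if $R'(t)Q(\bar\rho z)\to0$.
\item[iii)] Let $0<\kappa<\infty$, and let $R$ be eventually $C^2$ with $tR''(t)/R'(t)$ bounded. Suppose that $c_j=c_k$ whenever $\rho_{i(j)}=\rho_{i(k)}>0$ for some $i$, as is the case for the sum. Then
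\[
\Pr(L(\bc)>t)\sim\sum_{i=1}^n\Psi(d_i(t)).
\]
Here $d_i(t)$ is the infimum of $|v|$ over all $v$ such that $x=\Sigma^{1/2}v$ satisfies $x_i=\max_jx_j$ and $\ell(Q(x_1),\ldots,Q(x_n))>t$.
\item[iv)] Let $\rho_{ij}=r\in(0,1)$ for all $i\neq j$, and let $\nu$ be an independent Poisson variable. If $r<e^{-\kappa}$, then \eqref{comp} holds. If $r>e^{-\kappa}$, then
\[
\frac{\log\Pr(S_\nu>t)}{\log\F(t)}\to\frac{e^{-\kappa}}{r}<1 .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 5:} The two thresholds come from different mechanisms. Above $e^{-\kappa/2}$, one claim still carries almost all of the loss, but the claims correlated with it are large enough to change the probability. Above $e^{-\kappa}$, a compound Poisson loss can be produced more cheaply by a large common factor acting on many claims. The approximation in iii) is the first-order formula of reliability theory (compare Breitung, 1984). Here it needs no curvature correction.

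\section{Applications}\label{appl}

Under an LCR treaty the reinsurer owes $X_{1,n}+\cdots+X_{k,n}$, where we take $k\ge2$. If the reinsurer defaults, the insurer loses $L(\bC)$, where $C_i\in[0,1]$ is the unpaid share of the $i$th largest claim and $C_i=0$ for $i>k$. Asimit \textit{et al.} (2014) study this model with Log-Normal claims and a Beta distributed $C_1$. We keep the Gaussian copula and vary the margin.

\textit{Pareto and Log-Normal claims.} If $\F$ is regularly varying, then $Q(sz)=o(t)$, and condition ii) of Theorem~\ref{T4} holds. Log-Normal claims have $\kappa=0$, which also implies that condition. In both cases \eqref{rand} is valid for every $\Sigma$ and every law of the unpaid shares, provided $C_1>0$ is independent of the claims.

\textit{Intermediate claims.} For $\kappa\in(0,\infty)$ let
\[
\F(t)=\exp\big(-e^{\sqrt{2\kappa\log t}}\big)\qquad\text{for large }t.
\]
This tail is lighter than every Log-Normal tail and heavier than every Weibull tail, and it satisfies \eqref{kappa}. Hence every value in $(0,1)$ is a critical correlation.

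Take $\kappa=\log4$, a common correlation $r\in(1/4,1/2)$ and a Poisson claim count $\nu$. Every portfolio of fixed size satisfies \eqref{obj}. Given $\nu=n$, the ceded amount exceeds $t$ with probability at most $n^k\Pr(S_k>t)$. By dominated convergence, its tail is therefore equivalent to $\E\nu\,\F(t)$. The total loss has the much heavier tail $\F(t)^{1/(4r)+o(1)}$. Since $R(2t)\sim R(t)$, the retained loss has this heavier tail too. The insurer cedes the $k$ largest claims and still keeps the heavier tail.

\textit{Weibull claims.} Let $\F(t)=\exp(-t^\beta)$. We claim that
\begin{equation}\label{weib}
\rho^*(F)=0\quad\text{for }\beta\le1,\qquad \rho^*(F)=2^{1-\beta}-1\quad\text{for }\beta\ge1 .
\end{equation}
The constraint in \eqref{angle} keeps $ba^{\beta-1}$ away from zero, so $h(b)\ge-O(\sqrt{\log a})$. If $b/(a+b)\to s\in[0,1/2]$, the two ratios in \eqref{angle} therefore tend to $(1-s)^{\beta/2}$ and $s^{\beta/2}$. Thus $\vartheta$ is the maximum of
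\[
G(s)=\arccos s^{\beta/2}+\arccos(1-s)^{\beta/2},\qquad 0\le s\le1/2 .
\]
For $\beta\le1$ we have $s^\beta+(1-s)^\beta\ge1$, so $G\le\pi/2=G(0)$. For $\beta>1$, the inequality $G'(s)\ge0$ is equivalent to
\[
(1-s)^{2-\beta}-s^{2-\beta}\le1-2s .
\]
The left side is non-positive if $\beta\ge2$. If $1<\beta<2$, it is convex and agrees with the right side at both endpoints. So $\vartheta=G(1/2)$, which gives \eqref{weib}.

Any positive correlation thus destroys the property for subexponential Weibull claims. On the other hand, two light-tailed Weibull claims have it under a sufficiently negative correlation. At $\rho=\rho^*(F)=0$ the property holds for $\beta<1$ and fails for $\beta=1$.

For Weibull claims the failure affects the Value-at-Risk to first order. Let $m$ be the maximum of $\ell\big((x_1^+)^{2/\beta},\ldots,(x_n^+)^{2/\beta}\big)$ over $x=\Sigma^{1/2}v$, $|v|\le1$. Then, for $\bar\rho>0$,
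\[
\lim_{p\uparrow1}\frac{VaR_p(L(\bc))}{VaR_p(X_1)}=m\ge1+c_2\bar\rho^{\,2/\beta}.
\]
This follows from the usual argument for homogeneous functions of Gaussian vectors (see Hashorva \textit{et al.}, 2015, for much finer results). Write $Z=\Sigma^{1/2}N$ with $N$ standard normal, and note that $Q(zx)/Q(z)\to(x^+)^{2/\beta}$ locally uniformly. Given $\ve>0$, there is $\delta>0$ such that for large $z$ the event $L(\bc)>(m+\ve)Q(z)$ forces $|N|>(1+\delta)z$. Likewise $L(\bc)>(m-\ve)Q(z)$ holds whenever $N$ is in a certain unit ball centred at distance at most $(1-\delta)z$ from the origin. The first event is much less likely than $\Psi(z)$, and the second is much more likely.

\section{Further Results and Proofs}\label{proofs}

Four lemmas precede the proofs of the theorems. Note that $\ell$ is positively homogeneous, that $\ell(a)\ge a_{1,n}$, and that $\ell(a')>\ell(a)$ when $a'_i>a_i$ for all $i$. Since $\F_i\le n\F$, we also have $h_i(t)\ge(1-o(1))z$.

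\begin{lem}\label{L1}
Let $\G$ be admissible and put $e_\delta(t)=\Pr(Z/z\notin\G^\delta)$.
\begin{enumerate}
\item[i)] There are $\delta,t_0>0$ such that $0\le n\F(t)-\Pr(X_{1,n}>t)\le n^2e_\delta(t)$ for $t\ge t_0$.
\item[ii)] If $\K\cap\G=\emptyset$ and $\ve>0$, there are $\delta,t_0>0$ such that $\Pr(L(\bc)>t)\le(1+\ve)n\F(t)+e_\delta(t)$ for $t\ge t_0$.
\end{enumerate}
In both cases $\delta$ and $t_0$ do not depend on the copula.
\end{lem}

\prooflem{L1} i) By compactness, there is $\delta>0$ such that the second largest coordinate is at most $1-3\delta$ on $\G$. For large $t$, two exceedances of $t$ therefore imply $Z/z\notin\G^\delta$. Bonferroni's inequality gives the claim.

ii) The events $\{\Psi(Z_i)<\F_i(t)+\ve\F(t)\}$, $i\le n$, have total probability at most $(1+\ve)n\F(t)$. It suffices to show that, for small $\delta$ and large $t$, no $x\in z\G^\delta$ satisfies
\[
\ell^*:=\ell(Q_1(x_1),\ldots,Q_n(x_n))>t,\qquad \Psi(x_i)\ge\F_i(t)+\ve\F(t),\quad i\le n .
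\]
Suppose that such points exist along a sequence with $t\to\infty$ and $\delta\to0$. Put $a_i=tQ_i(x_i)/\ell^*$. Then $\ell(a)=t$ and $h_i(a_i)\le x_i$, so $\F_i(a_i)-\F_i(t)\ge\ve\F(t)$. Along a subsequence, \eqref{K} holds for some $y\in\K$. Since $\G$ is compact and $\delta\to0$, this $y$ lies below a point of $\G$. Hence $y\in\G$, a contradiction. \QED

\begin{lem}\label{L2}
Let the risks have common df $F$ and a Gaussian copula with $\bar\rho\ge0$. If $c_2>0$ and \eqref{obj} holds, then for every $M\ge0$
\[
\F\big(t-c_2Q(\bar\rho z+M)\big)\sim\F(t).
\]
\end{lem}

\prooflem{L2} Gaussian pairs are asymptotically independent, so $\Pr(X_{1,n}>t)\sim n\F(t)$. Thus \eqref{obj} means that $\Pr(L(\bc)>t\ge X_{1,n})=o(\F(t))$. Assume $\rho_{12}=\bar\rho$ and put $b=Q(\bar\rho z+M)$. Given $Z_1=x\in[z-1/z,z]$, the event that $Z_2>\bar\rho z+M$ and $Z_j\le x$ for all $j$ has probability at least some $p>0$, uniformly for large $t$. On this event $X_{1,n}=X_1\le t$ and $L(\bc)\ge X_1+c_2b$. Consequently,
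\[
\Pr(L(\bc)>t\ge X_{1,n})\ge p\big(\min\{\F(t-c_2b),\Psi(z-1/z)\}-\F(t)\big).
\]
The claim follows because $\Psi(z-1/z)\sim e\F(t)$. \QED

\begin{lem}\label{L3}
Let positive risks satisfy $\Pr(X_{1,n}+MX_{2,n}>t)\sim\lambda\F(t)$ for some $\lambda>0$ and every real $M$. If $\bC$ is bounded and $C_1>0$ is independent of the risks, then $\Pr(L(\bC)>t)\sim\lambda\E\F(t/C_1)$. For non-negative weights the assumption is needed only for $M\ge0$.
\end{lem}

\prooflem{L3} Take $\delta>0$ with $p=\Pr(C_1\ge\delta)>0$, and $M$ with $\sum_{i\ge2}|C_i|\le M\delta$. Put $D=\max(C_1,\delta)$. We always have $L(\bC)\le D(X_{1,n}+MX_{2,n})$. On $\{C_1\ge\delta\}$ we have $L(\bC)\ge C_1(X_{1,n}-MX_{2,n})$, where the last term can be dropped for non-negative weights. Since $C_1$ is bounded, conditioning on it gives
\[
(\lambda+o(1))\,\E\{\F(t/C_1);C_1\ge\delta\}\le\Pr(L(\bC)>t)\le(\lambda+o(1))\,\E\F(t/D).
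\]
As $\F(t/c)$ is non-decreasing in $c$,
\[
\E\F(t/C_1)\le\E\F(t/D)\le p^{-1}\E\{\F(t/C_1);C_1\ge\delta\}\le p^{-1}\E\F(t/C_1).
\]
Now let $\delta\downarrow0$, so that $p\to1$. \QED

\begin{lem}\label{L4}
Under \eqref{kappa}, for every $s\in(0,1)$,
\begin{equation}\label{key}
\frac{\log(t/Q(sz))}{\log R(t)}\to\frac{2\log(1/s)}{\kappa}\in[0,\infty].
\end{equation}
If $0<\kappa<\infty$, then $R$ is slowly varying, $R'(t')\sim R'(t)$ for $t'\sim t$, and
\begin{equation}\label{der}
tR'(t)\sim\frac{\kappa z^2}{4\log z},\qquad \frac{xQ'(x)}{Q(x)}\sim\frac4\kappa\log x,\quad x\to\infty .
\end{equation}
\end{lem}

\prooflem{L4} Put $U=(\log R)^2/2$ and $b=Q(sz)$. Condition \eqref{kappa} says that $tU'(t)\to\kappa$, so $(U(t)-U(b))/\log(t/b)\to\kappa$. On the other hand $R(b)\sim s^2R(t)$, whence $U(t)-U(b)\sim2\log(1/s)\log R(t)$. This proves \eqref{key}. The remaining claims follow from $tR'(t)\sim\kappa R(t)/\log R(t)$ and from differentiating $R(Q(x))=-\log\Psi(x)$. \QED

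\prooftheo{T1} Sufficiency follows from Lemma~\ref{L1}.

For necessity, let $y\in\K\cap\G$. Take vectors $a^k$ as in \eqref{K}, with $t_k=\ell(a^k)$ and $z_k=h(t_k)$. For some $\ve\in(0,1)$, the numbers $m_k=\ve\F(t_k)/4$ satisfy $\F_i(a_i^k)-\F_i(t_k)\ge4m_k$ for all $i$ and all large $k$. We shall place mass $m_k$ just above $a^k$.

Put $x_i^k=\max(h_i(a_i^k),-z_k)$. Along a subsequence, each $(x_i^k)_k$ is bounded or tends to $+\infty$ or $-\infty$. In the bounded case $y_i=0$, and we replace $x_i^k$ by $\sqrt{z_k}$. Then $x_i^k/z_k\to y_i$ and $|x_i^k|\to\infty$, and for large $k$
\[
x_i^k\ge h_i(a_i^k),\qquad \Psi(x_i^k)\ge\F_i(t_k)+4m_k,\qquad \Phi(x_i^k)\ge4m_k .
\]
Let $I_i^k$ be the open interval with left endpoint $x_i^k$ and $N(0,1)$ mass $2m_k$. Then $a_i^k<Q_i\le t_k$ on $I_i^k$. Both $\Phi$ and $\Psi$ change by a factor of at most 2 on this interval, so its length tends to zero. Along a further subsequence, the intervals $I_i^k$, $k\ge1$, are disjoint for each $i$, and $m_{k+1}\le m_k/2$. In particular $m=\sum_km_k\le1/2$.

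Halve the $N(0,1)$ density $\varphi$ on $\bigcup_kI_i^k$ and divide the result by $1-m$. This gives a probability density between $\varphi/2$ and $2\varphi$. Hence the increasing map $T_i$ that carries $\varphi$ to it has $T_i(x)-x$ bounded. Let $Z^0$ be a vector of normal scores confined to $\G$, and define $Z$ as the following mixture. With probability $1-m$ it equals $(T_i(Z_i^0))_{i\le n}$. With probability $m_k$ its coordinates are independent $N(0,1)$ variables conditioned to lie in $I_1^k,\ldots,I_n^k$. The margins of $Z$ are $N(0,1)$.

We check that $Z$ is confined to $\G$. The first component differs from $Z^0$ by a bounded vector. The components with $z_k>(1+\delta/2)z$ have total mass $o(\Psi(z))$. On the remaining ones, $Z/z=(z_k/z)y+o(1)$ uniformly, and this lies in $\G^\delta$ because $\G$ is star-shaped.

Finally, $\Pr(L(\bc)>t_k\ge X_{1,n})\ge m_k=\ve\F(t_k)/4$. By Lemma~\ref{L1} i), relation \eqref{obj} fails. \QED

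\prooftheo{T2} From now on, $N$ is a standard normal vector in $\R^n$ and $v_1,\ldots,v_n$ are the rows of $\Sigma^{1/2}$. They are unit vectors with $\langle v_i,v_j\rangle=\rho_{ij}$. By the separating hyperplane theorem, for $y\in\R^n$ and $q>0$,
\begin{equation}\label{dual}
y\le\Sigma^{1/2}v\text{ for some }|v|\le q
\iff \langle u,y\rangle\le q\sqrt{u^\top\Sigma u}\ \text{ for all }u\ge0 .
\end{equation}
In particular $\G_{\Sigma'}\subset\G_\Sigma$ if $\Sigma'\le\Sigma$.

i) Let $\Sigma'\le\Sigma$ and $Z=\Sigma'^{1/2}N$. If $|N|\le(1+\delta)z$, then $Z/z=(1+\delta)w\le w+\delta\one$ for some $w\in\G_\Sigma$. Hence
\[
\Pr(Z/z\notin\G_\Sigma^\delta)\le\Pr(|N|>(1+\delta)z)=o(\Psi(z)).
\]
The set $\G_\Sigma$ is compact and convex and contains the origin. None of its points has two coordinates equal to 1, because $\bar\rho<1$. So it is admissible, and Lemma~\ref{L1} gives the uniform statement.

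ii) Let $y\in\K\cap\G_\Sigma$, let $a$ run through a sequence as in \eqref{K}, and let $Z=\Sigma'^{1/2}N$.

Suppose first that $\max_iy_i<1$. Then $\langle u,y\rangle<\sqrt{u^\top\Sigma'u}$ for all $u\ge0$ with $\sum_iu_i=1$. This is clear if $u$ has a single positive entry. Otherwise it follows from \eqref{dual} and $u^\top\Sigma u<u^\top\Sigma'u$. By compactness and \eqref{dual}, there are $\delta\in(0,1)$ and $v$ with $|v|\le1-\delta$ such that $y+\delta\one\le\Sigma'^{1/2}v$. Far enough along the sequence, $|N-zv|\le1$ implies $X_i>a_i$ for all $i$, and hence $L(\bc)>t$. This event has probability at least a constant times $\exp(-((1-\delta)z+1)^2/2)$. So $\Pr(L(\bc)>t)/\F(t)$ is unbounded.

Suppose next that $y_1=1$, say. The vector $v$ in the definition of $\G_\Sigma$ must then be $v_1$, so $y_j\le\rho_{1j}<\rho'_{1j}<1$ for $j\ge2$. Given $X_1>a_1$, the ratio $Z_j/z$ tends to $\rho'_{1j}$ in probability. Thus $a_j<X_j\le t$ for all $j\ge2$ with conditional probability tending to 1, and
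\[
\Pr(L(\bc)>t\ge X_{1,n})\ge(1-o(1))\F_1(a_1)-\F_1(t).
\]
By \eqref{K} and $\F_1\le n\F$, this is not $o(\F(t))$. So \eqref{obj} fails again.

Consider the set of $\Sigma$ for which \eqref{obj} holds although $\K\cap\G_\Sigma\neq\emptyset$. It contains no two matrices whose off-diagonal entries are strictly ordered, and neither does its closure. Any line along which all off-diagonal entries grow at unit rate meets that closure at most once. By Fubini's theorem the set is null.

iii) For $n=2$ we have
\[
\G_\Sigma=\{y\in[-1,1]^2:\arccos y_1+\arccos y_2\ge\arccos\rho\}.
\]
Indeed, after adding a third coordinate we may take $v$ to be a unit vector. Then $y\in\G_\Sigma$ says that the spherical caps with centres $v_i$ and angular radii $\arccos y_i$ meet. For $\bc=(1,1)$ and common df $F$, the number $\vartheta$ is the supremum of $\arccos y_1+\arccos y_2$ over $\K$. So the two sets are disjoint for $\rho<\rho^*(F)$ and meet for every $\rho>\rho^*(F)$. Parts i) and ii) complete the proof. \QED

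\prooftheo{T3} i) Let $(Y,Y')$ be a pair with margins $F$ and Gaussian correlation $\rho$. By Lemma~\ref{L2} and a diagonal argument, there is $M(t)\to\infty$ such that $b=Q(\rho z+M(t))$ satisfies $\F(t-b)\sim\F(t)$. In particular $t-b\to\infty$. Since $M(t)\to\infty$, we have $\Pr(Y>t,Y'\le b)\sim\F(t)$. Subtracting this event and its mirror image in \eqref{pair} gives
\[
\Delta(t):=\Pr(Y+Y'>t,\ Y>b,\ Y'>b)=o(\F(t)).
\]

Put $A_k=\sup_{t\ge0}\Pr(S_k>t)/\F(t)$, so that $A_1=1$, and suppose that $A_{k-1}<\infty$. By the assumption on the conditional variance, on an enlarged probability space we can write
\[
Z_k=\rho W+\sqrt{1-\rho^2}\,\xi,
\]
where $W$ and $\xi$ are $N(0,1)$ and $\xi$ is independent of $(W,Z_1,\ldots,Z_{k-1})$. We treat $Q(W)$ as an additional claim and set $T=\max(S_{k-1},Q(W))$. Then $W\le h(T)$, and $\Pr(T>a)\le(A_{k-1}+1)\F(a)$ for all $a$. Define $f(a)=0$ for $a\le b$, and
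\[
f(a)=\Pr\Big(Q\big(\rho h(a)+\sqrt{1-\rho^2}\,\xi\big)>\max(b,t-a)\Big),\qquad a>b .
\]
This function is non-decreasing, and $\E f(Y)=\Delta(t)$. Since $T$ is independent of $\xi$,
\[
\Pr(S_k>t,\ S_{k-1}>b,\ X_k>b)\le\E f(T)\le(A_{k-1}+1)\Delta(t).
\]
Therefore
\begin{equation}\label{rec}
\Pr(S_k>t)\le\Pr(S_{k-1}>t-b)+\F(t-b)+(A_{k-1}+1)\Delta(t).
\end{equation}
Given $\ve>0$, choose $t_0$ such that $\F(t-b)+\Delta(t)\le(1+\ve)\F(t)$ for $t\ge t_0$. This choice does not depend on $k$, and
\[
A_k\le(1+\ve)(A_{k-1}+1)+1/\F(t_0).
\]
Hence $A_k=O((1+\ve)^k)$, which is \eqref{kest}. Induction in \eqref{rec} now gives $\limsup\Pr(S_k>t)/\F(t)\le k$. The matching lower bound comes from the maximum.

ii) If all correlations equal $r\in(0,1)$, then
\[
\mathrm{Var}(Z_k\mid Z_1,\ldots,Z_{k-1})=1-\frac{(k-1)r^2}{1+(k-2)r}>1-r .
\]
For fixed $n$, there is thus $r>\rho^2$ for which the condition of i) holds for all $k\le n$. The proof of i) gives \eqref{obj} for the sum of $n$ risks with common correlation $r$. By Theorem~\ref{T2} ii), $\K\cap\G_\Sigma=\emptyset$ for the matrix with common correlation $\rho^2$. Theorem~\ref{T2} i) now gives \eqref{chist}, uniformly over all matrices with $\rho_{ij}\le\rho^2$.

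Suppose further that $\rho_{ij}\le r$ for some $r\in(0,\rho^2)$. For any $k$ distinct indices and $x>0$, considering the sum of the scores gives
\begin{equation}\label{many}
\Pr(Z_{i_1}>x,\ldots,Z_{i_k}>x)\le\Psi\Big(x\sqrt{\tfrac{k}{1+(k-1)r}}\Big).
\end{equation}
Choose $s\in(\sqrt r,\rho)$ and $k$ with $s^2k>1+(k-1)r$, and now let $b=Q(sz)$. Fix $\ve>0$ and put $B=1/\log(1+\ve)$. To prove \eqref{kest}, it suffices to consider large $t$ and $k\le n\le Bz^2$, since $(1+\ve)^n\F(t)\ge1$ for larger $n$. By Lemma~\ref{L2},
\[
\eta:=\sup\Big\{\log\frac{\F(u-Q(\rho h(u)))}{\F(u)}:h(u)\ge sz/\rho\Big\}\to0 .
\]
We claim that $\F(t-jb)\le e^{j\eta}\F(t)$ for $0\le j\le n$. If this holds for $j$, then
\[
\F(t-jb)\le e^{B\eta z^2}\Psi(z)\le\Psi(sz/\rho).
\]
So $h(t-jb)\ge sz/\rho$ and $b\le Q(\rho h(t-jb))$, which gives the claim for $j+1$. It also follows that $t-nb\to\infty$ uniformly in $n$.

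If $S_n>t$, then either $k$ of the claims exceed $b$, or some $k$ claims have a sum above $t-nb$. By \eqref{many} and the uniform version of \eqref{chist},
\[
\Pr(S_n>t)\le n^k\big(\F(t)+2k\F(t-nb)\big)\le n^k(1+2ke^{n\eta})\F(t).
\]
Since $\eta\to0$, this proves \eqref{kest}.

It remains to prove optimality. Choose $\rho<\rho_1<\rho_2<\sqrt r$. Let $\chi\ge0$ be a smooth function with period $\log(1/\rho_1)$ that vanishes on $[\log\rho_2,0]$ but not identically. For a constant $p\geq 1$, let $Q$ be an increasing bijection from $\R$ onto $(0,\infty)$ with
\[
\frac{xQ'(x)}{Q(x)}=p+\chi(\log x)(\log x)^2,\qquad x\ge1,
\]
and put $F=\Phi\circ Q^{-1}$. We have $Q'(x+u/x)\sim Q'(x)$ locally uniformly in $u$. So $F$ is in the Gumbel max-domain of attraction, with auxiliary function $Q'(z)/z$.

Let $b\le a$ with $a$ large. Then $(h(a+b)/h(a))^p\le1+b/a\le2$. If $h(b)\le\rho_1h(a)$, integration over one period gives $b/a\le\exp(-q(\log h(a))^2)$ for some constant $q>0$. In that case $h(a+b)^2-h(a)^2\to0$, so such pairs are excluded from \eqref{angle}. Consequently
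\[
\vartheta\le\arccos2^{-1/p}+\arccos(2^{-1/p}\rho_1)<\arccos\rho
\]
once $p$ is large. By Theorem~\ref{T2}, $F$ is subexponential and satisfies \eqref{pair} at correlation $\rho$.

Now let $z=\rho_1^{-m}$, $m=1,2,\ldots$, and $t=Q(z)$. Then $Q(\rho_2z)=\rho_2^pt$. Write $Z_i=\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_i$ with independent $N(0,1)$ variables $\xi_i$. For all $x$ and $n$,
\begin{equation}\label{factor}
\Pr(Z_1>x,\ldots,Z_n>x)\ge2^{-n}\Psi(x/\sqrt r).
\end{equation}
For $n\ge\rho_2^{-p}$ it follows that
\[
\frac{\Pr(S_n>t)}{\F(t)}\ge2^{-n}\frac{\Psi(\rho_2z/\sqrt r)}{\Psi(z)}\to\infty,\qquad m\to\infty .
\]
This completes the proof. \QED

\prooftheo{T4} By Theorem~\ref{T2} iii), statement i) says that \eqref{pair} holds for all $\rho<1$. So i) implies ii) by Lemma~\ref{L2}, and iii) implies i) by \eqref{many} with $k=2$.

Assume ii). Choose $s<s'<1$ with $s^2(1+\delta)>1$, and put $b(t)=Q(sz)$. Then $\Pr(X_{2,n}>b(t))=o(\F(t))$. If $\F(t')\sim\F(t)$, then $b(t)\le Q(s'h(t'))$ eventually, and so $\F(t'-b(t))\sim\F(t)$. By induction, $\F(t-Mb(t))\sim\F(t)$ for every $M\ge0$. Applying this at $t'=t+Mb(t)$, and using $b(t')\ge b(t)$, gives $\F(t+Mb(t))\sim\F(t)$ as well. Finally, $\Pr(X_{1,n}>t)\sim\sum_i\lambda_i\F(t)$ by Bonferroni's inequality. So the assumption of Lemma~\ref{L3} holds with $\lambda=\sum_i\lambda_i$, and iii) follows. \QED

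\prooftheo{T5} We prove ii) and iii) first.

ii) Fix $s\in(\max(\bar\rho,0),1)$. By \eqref{key} there is $\gamma\in(0,1/2)$ such that $Q(sz)\le tz^{-2\gamma}$ for large $t$. Let $Z=\Sigma^{1/2}N$, and write $N=Z_iv_i+W_i$, where $W_i$ is orthogonal to $v_i$ and independent of $Z_i$. Define
\[
E_i=\{|Z_i-z|\le z^{1-\gamma},\ |W_i|\le2z^{1-\gamma/2}\}.
\]
On $E_i$ we have $Z_j=\rho_{ij}z+O(z^{1-\gamma/2})$, so these events are disjoint for large $t$. We claim that, for large $t$,
\begin{equation}\label{loc}
\{L(\bc)>t,\ Z_i=\max_jZ_j,\ |N|\le z+z^{1-\gamma}\}\subset E_i .
\end{equation}
On the left-hand event $X_i>t/\sum_jc_j$. Since $R$ is slowly varying, $Z_i\ge(1-o(1))z$, and thus $|W_i|=o(z)$. It follows that $Z_j\le sz$ for $j\ne i$, and so $X_i\ge t(1-O(z^{-2\gamma}))$. By \eqref{der}, $Z_i\ge z-z^{1-\gamma}$. Then $|W_i|^2=|N|^2-Z_i^2\le4z^{2-\gamma}$, which proves \eqref{loc}. As $\Pr(|N|>z+z^{1-\gamma})=o(\Psi(z))$, we obtain
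\begin{equation}\label{split}
\Pr(L(\bc)>t)=\sum_{i=1}^n\Pr(L(\bc)>t,\ E_i)+o(\F(t)).
\end{equation}

The following estimates hold uniformly on $E_i$, for $j\neq i$. If $\rho_{ij}>0$, then $X_j\sim Q(\rho_{ij}z)$ by \eqref{der}. If $\rho_{ij}\le0$, then $X_j$ and $Q(\rho_{ij}z)$ are both at most $tz^{-3}=o(1/R'(t))$ by \eqref{key}. With $b_i=\sum_{j\ge2}c_jQ(\rho_{i(j)}z)=O(tz^{-2\gamma})$, this gives
\[
L(\bc)=X_i+(1+o(1))b_i+o(1/R'(t)).
\]
The $i$th term of \eqref{split} therefore lies between two probabilities $\Pr(X_i>t-b',E_i)$, each with a non-random $b'=(1+o(1))b_i+o(1/R'(t))$. Here $h(t-b')=z+o(z^{1-\gamma})$ and $\Psi(z+z^{1-\gamma})=o(\F(t))$. By the independence of $Z_i$ and $W_i$, each of these probabilities is equivalent to
\[
\F(t-b')=\F(t)\exp\big((1+o(1))R'(t)b'\big).
\]
This proves \eqref{sat}. The criterion follows because $b_i\ge0$ and $c_2>0$.

iii) Use the coordinates $x=Z_i$ and $w=W_i$ on $E_i$. Claims with distinct positive $\rho_{ij}$ are ranked on $E_i$ in the order of these correlations, and tied ones carry equal weights. Hence, for certain constants $c_{ij}\ge0$,
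\[
L(\bc)=Q(x)+V(x,w)+O(tz^{-3}),\qquad
V(x,w)=\sum_{j\ne i:\,\rho_{ij}>0}c_{ij}Q(\rho_{ij}x+\langle v_j,w\rangle).
\]
Differentiating $R(Q(x))=-\log\Psi(x)$ twice gives $Q''(x)/Q'(x)=O(x^{-1}\log x)$. So, on $E_i$, $Q'(x)$ has exact order $tz^{-1}\log z$ and $Q''(x)=O(tz^{-2}\log^2z)$. The first and second derivatives of $V$ obey the same upper bounds with an extra factor $z^{-2\gamma}$.

The function $Q+V$ increases in $x$, and it equals $t$ at a single point $x=g(w)$, with $0\le z-g(w)=O(z^{1-2\gamma})$. Implicit differentiation yields
\[
|\nabla g|=O(z^{-2\gamma}),\qquad \|\nabla^2g\|=O(z^{-1-2\gamma}\log z).
\]
Therefore $J(w)=(g(w)^2+|w|^2)/2$ has Hessian $I+o(1)$ on the ball $|w|\le2z^{1-\gamma/2}$, and $\nabla J(0)=O(z^{1-2\gamma})$. Its minimum $J^*$ is attained at a point of norm $O(z^{1-2\gamma})$, far from the boundary of the ball. The term $O(tz^{-3})$ moves the threshold $g(w)$ by only $O(z^{-2})$. Integrating first in $x$ and then in $w$, we get
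\[
\Pr(L(\bc)>t,\ E_i)\sim\frac1{z(2\pi)^{n/2}}\int_{|w|\le2z^{1-\gamma/2}}e^{-J(w)}\,dw\sim\frac{e^{-J^*}}{z\sqrt{2\pi}} .
\]
The choice $v=zv_i$ shows that $d_i(t)\le z$. The inclusion \eqref{loc} holds pointwise in $N$, so the infimum defining $d_i(t)$ may be taken over $E_i$. Hence $d_i(t)^2/2=J^*+o(1)$ and $d_i(t)\sim z$. The claim follows from \eqref{split}.

i) Let $0<\kappa<\infty$. For $\bar\rho>0$, Lemma~\ref{L4} gives
\[
R'(t)Q(\bar\rho z)=R(t)^{1-2\log(1/\bar\rho)/\kappa+o(1)},
\]
and for $\bar\rho\le0$ the left side tends to zero. So ii) gives the threshold $e^{-\kappa/2}$. The statement on random weights follows from Lemma~\ref{L3}, by taking $\bc=(1,M,0,\ldots,0)$.

Let $\kappa=0$ and $s\in(0,1)$. For large $t$ we have $b=Q(sz)\le t/R(t)^2$ by \eqref{key}, and also $R'(t)\le R(t)/t$. Hence $R(t)-R(t-b)\le2bR(t)/t\to0$, and Theorem~\ref{T4} applies.

Let $\kappa=\infty$ and $\bar\rho>0$. By \eqref{key}, $b=c_2Q(\bar\rho z)=tR(t)^{o(1)}$. If \eqref{obj} held, Lemma~\ref{L2} would give $R(t)-R(t-b)\to0$. But $R'(u)\ge R(u)/(u\log R(u))$ for large $u$. So this increment would be at least $bR(t)/(2t\log R(t))$, which tends to infinity.

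iv) If $r<e^{-\kappa}$, apply i) and Theorem~\ref{T3} with some $\rho\in(\sqrt r,e^{-\kappa/2})$.

Let $r>e^{-\kappa}$ and take $s\in(e^{-\kappa/2},\sqrt r)$. By \eqref{key}, $m=\lceil t/Q(sz)\rceil\le R(t)^{1-\delta}$ for some $\delta>0$ and large $t$. Thus $2^{-m}\Pr(\nu=m)=e^{-o(R(t))}$, and \eqref{factor} gives
\[
\Pr(S_\nu>t)\ge2^{-m}\Pr(\nu=m)\Psi(sz/\sqrt r)=\F(t)^{s^2/r+o(1)} .
\]
Letting $s\downarrow e^{-\kappa/2}$ gives the lower bound, which settles the case $\kappa=\infty$.

For the upper bound let $\kappa<\infty$, $s\in(0,e^{-\kappa/2})$ and $k\ge2$. For large $t$ we have $z^2Q(sz)\le t/2$ by \eqref{key}, and $\Pr(\nu>z^2)\le e^{-z^2}$. If $\nu\le z^2$ and $S_\nu>t$, then either $k$ claims exceed $Q(sz)$ or one claim exceeds $t/(2k)$. By \eqref{many} and the slow variation of $R$,
\[
\liminf_{t\to\infty}\frac{\log\Pr(S_\nu>t)}{\log\F(t)}\ge\min\Big(1,\frac{s^2k}{1+(k-1)r}\Big).
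\]
Letting $k\to\infty$ and $s\uparrow e^{-\kappa/2}$ completes the proof. \QED

\end{document}
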